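\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\ep}{\varepsilon}

\title{Sharp Limits for Detecting and Dating a Structural Break\\ in the Distribution of Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the minimax rates for detecting and dating a break in the distribution of $n$ random functions when neither the mean nor the covariance operator changes. The functions have independent symmetric scores, polynomially decaying eigenvalues and unknown eigenfunctions. If the law of each score moves by $\ep$, the detection boundary is $\ep\asymp n^{-3/4}$, below the parametric rate. Above it the optimal dating error is $1/\{\ep^2(\sqrt n+n\ep)\}$, so the date can be recovered exactly once $\ep\gg n^{-1/3}$. The corresponding scales for the Gaussian kernel CUSUM on whole curves are no better than $n^{-1/2}$ and $\ep^{-2}$. The rates are sharp up to constants, do not depend on the decay exponent of the eigenvalues, and extend to any finite rank and to breaks that fade along the scores. They are attained by embedding the estimated scores of each curve. The lower bounds follow from a new information inequality for Gram matrices, which covers all procedures in finite rank and all procedures based on inner products in infinite rank.
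\end{abstract}

\section{Introduction}

This article concerns structural breaks in functional data that cannot be seen in the first two moments. Breaks in the mean were first studied through a fixed number of functional principal components \citep{berkes2009}. \citet{fremdt2014} let this number grow, and \citet{aue2018} avoided dimension reduction by a fully functional cumulative sum (CUSUM) statistic. \citet{horvath2022} treated breaks in the covariance operator.

More recent procedures address the whole distribution. \citet{boniece2023} use energy distances and characteristic functions of leading scores. \citet{sang2025} apply a fully functional CUSUM to the kernel mean embeddings of the curves. \citet{ghoshal2026} develop embedding-based tests for time series, and \citet{hore2026} construct distribution-free confidence sets for the date. For a CUSUM of embedded observations, a break of embedded size $\|\delta\|$ becomes visible when $n\|\delta\|^2$ is large, and it is located on the scale $\|\delta\|^{-2}$.

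These scales describe a particular statistic. They do not say how much the curves reveal about the break. The question is most pressing in the situation that motivates \citet{sang2025}, which they found the hardest in their simulations: the mean and covariance stay fixed, and the law of the independent scores changes. Each curve has infinitely many scores, so the laws before and after such a break are typically mutually singular. This is the source of the perfect classification phenomenon of \citet{delaigle2012} and \citet{dai2017}. If the scores were observed, an arbitrarily small break could be dated without error. But the scores must be extracted with unknown eigenfunctions, and only finitely many of those can be learned from $n$ curves.

We determine how much information remains. Suppose that the law of every score moves by $\ep$. Then the problem is as hard as one in which the first
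\[
N\asymp\sqrt n+n\ep
\]
scores of each curve are observed and all others are lost. The term $\sqrt n$ counts the components that the covariance identifies. The term $n\ep$ counts those that the break itself identifies. This gives four regimes.
\begin{center}
\begin{tabular}{lll}
\hline
Break size & Detectable & Minimax dating error\\
\hline
$\ep\ll n^{-3/4}$ & no & $n$\\
$n^{-3/4}\ll\ep\lesssim n^{-1/2}$ & yes & $n^{-1/2}\ep^{-2}$\\
$n^{-1/2}\lesssim\ep\ll n^{-1/3}$ & yes & $n^{-1}\ep^{-3}$\\
$\ep\gg n^{-1/3}$ & yes & $0$\\
\hline
\end{tabular}
\end{center}
For the Gaussian kernel on whole curves we show that $\|\delta\|=O(\ep)$. Its scale $\|\delta\|^{-2}$ is therefore at least of order $n^{2/3}$ at the point where exact dating becomes possible.

The argument has two parts. First, we construct a test and an estimator that attain these rates without knowing $\ep$, the spectrum or the score distributions. The closest results on principal components are those of \citet{jirak2023} and \citet{wahl2022}. Under polynomial decay they show that the $j$th eigenprojection has squared error of order $j^2/n$ when $j^2\log^2j\lesssim n$, and that the order $\min(1,j^2/n)$ cannot be improved. We need to remove the logarithm for most components and to work far beyond $j=\sqrt n$. For this we use resolvent arguments in the style of \citet{erdos2009}, followed by a rotation step that borrows from independent component analysis \citep{comon1994}.

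Second, we prove matching lower bounds. These do not follow from the impossibility of estimating late eigenfunctions, because a test could pool a little information from each of infinitely many directions. We bound the Fisher information of the Gram matrix directly, by integrating by parts along the rotations that preserve it. The use of vector fields to bound the information of a statistic goes back to \citet{artstein2004}, and our choice of fields was suggested by the eigenvector moment flow of \citet{bourgade2017}. Total variation bounds for non-Gaussian Gram matrices were obtained by \citet{bubeck2018} in a different regime, where the matrix is close to a Gaussian ensemble.

We write $\|\cdot\|$ for Hilbert space norms and operator norms, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\TV$ for the total variation distance. Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} presents the procedures and the theorems, Section~\ref{sec:impl} comments on computation, and Section~\ref{sec:concl} concludes. Complete proofs are in the Supplementary Material that follows.

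\section{Problem Setup}\label{sec:setup}

\subsection{Functional data with independent scores}

Let $\mathcal H$ be a separable Hilbert space and let $d\in\{1,2,\dots,\infty\}$. We observe
\begin{equation}\label{eq:model}
X_i=\sum_{j=1}^d\lambda_j^{1/2}\xi_{ij}\phi_j,\qquad i=1,\dots,n,
\end{equation}
where $\{\phi_j\}$ is an unknown orthonormal system. The covariance operator is $\Sigma=\sum_j\lambda_j\phi_j\otimes\phi_j$. A single constant $K$ is used in all the assumptions. They become weaker as $K$ grows, and we take $K\ge K_0$, where $K_0\ge4$ is a numerical constant fixed in Section~\ref{sec:lower}.

\begin{assumption}\label{a:spec}
The eigenvalues are positive, and for all $j<d$,
\[
\frac1{Kj}\le\log\frac{\lambda_j}{\lambda_{j+1}}\le\frac Kj,\qquad\sum_{l>j}\lambda_l\le Kj\lambda_j.
\]
\end{assumption}

This covers $\lambda_j=j^{-a}$ for every $a>1$, as well as the spectra of Brownian motion and the Brownian bridge.

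\begin{assumption}\label{a:score}
The $\xi_{ij}$ are independent and symmetric, with $\E\xi_{ij}^2=1$ and $\E\xi_{ij}^4\le K$. For some $k^*\in[n/K,n-n/K]$, the law of $\xi_{ij}$ is $F_j$ for $i\le k^*$ and $G_j$ for $i>k^*$.
\end{assumption}

Symmetry makes the law of a score independent of the arbitrary sign of its eigenfunction.

\subsection{Size of the break}

Let $\mathfrak M=L^2(\omega)$, where $\omega$ is the standard normal law, and put
\[
D_j(t)=\int\cos(tx)\,d(G_j-F_j)(x).
\]
The norm of $D_j$ in $\mathfrak M$ is the maximum mean discrepancy between $F_j$ and $G_j$ for the kernel $e^{-(x-y)^2/2}$. Fix $\beta\in[0,1/2)$. For $\ep\in(0,1]$, which may depend on $n$, write $\ep_j=\ep j^{-\beta}$.

\begin{assumption}\label{a:size}
For all finite $j,J\le d$,
\[
\int x^2\,d|G_j-F_j|\le K\ep_j,\qquad\Big\|\sum_{j\le J}D_j\Big\|\ge\frac{J\ep_J}K.
\]
\end{assumption}

The basic example is $F_j=F$ and $G_j=(1-\ep_j)F+\ep_jH$, where $F\ne H$ are any two symmetric laws with unit variance and finite fourth moment. With $\beta=0$ this is a mixture design like Setting 3 of \citet{sang2025}, except that their $t_3$ component has no fourth moment.

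Our rates are expressed through
\begin{equation}\label{eq:N}
\cI(x)=\ep^2x^{1-2\beta},\qquad N_0=\min\{d,\sqrt n\},\qquad N=\min\big\{d,\ \sqrt n+(n\ep)^{1/(1+\beta)}\big\}.
\end{equation}
Here $\cI(J)\asymp\sum_{j\le J}\ep_j^2$ is the squared size of the break in the first $J$ scores.

\section{Methodology and Theoretical Results}\label{sec:main}

\subsection{Embedding the scores of each curve}

Divide the indices into folds $\cD_1,\cD_2,\cD_3$ according to their residues modulo 3. Let $\hat\Sigma=|\cD_1|^{-1}\sum_{i\in\cD_1}X_i\otimes X_i$ have rank $\hat r$, eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and eigenfunctions $v_a$. For $J\le\hat r$, let $z(x)=(\mu_a^{-1/2}\langle x,v_a\rangle)_{a\le J}$. For a $J\times J$ matrix $R$, define $Y_{J,R}(x)\in\mathfrak M$ by
\[
Y_{J,R}(x)(t)=J^{-1/2}\sum_{a=1}^J\cos\big[t\{Rz(x)\}_a\big].
\]
Up to scaling, this is the mean embedding of the empirical distribution of the rotated and symmetrized scores of the single curve $x$. For a sequence $Y_1,\dots,Y_m$ in $\mathfrak M$ with average $\bar Y$, write $C_l=\sum_{i\le l}(Y_i-\bar Y)$. Let $L,A\ge1$ be tuning constants.

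To test for a break, take $J_0=\min\{\hat r,\lfloor(n/L)^{1/2}\rfloor\}$ and $R=I$. Compute $T_n=\max_l\|C_l\|^2$ from the sequence $Y_{J_0,I}(X_i)$, $i\in\cD_3$. Reject if at most a fraction $\alpha$ of the permutations of this sequence give a value of at least $T_n$.

In the theorems below, $\alpha\in(0,1/2)$ is fixed. The constants $L,A$ depend only on $K$ and $\alpha$. The constants $c,C,n_0$ depend only on $K,\alpha,\beta$, and $n\ge n_0$. In the lower bounds, a \emph{procedure} is any possibly randomized function of the data if $d<\infty$. If $d=\infty$, it is any possibly randomized function of the Gram matrix $\Gamma=(\langle X_i,X_{i'}\rangle)_{i,i'\le n}$. The lower bounds hold for each spectrum that satisfies Assumption~\ref{a:spec}, even if that spectrum is known.

\begin{theorem}\label{thm:test}
(i) The test has level $\alpha$ for every i.i.d.\ sequence in $\mathcal H$. For a suitable $L$, its power under Assumptions~\ref{a:spec}--\ref{a:size} is at least $1-\alpha$ whenever $n\cI(N_0)\ge C$.

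(ii) If $n\cI(N_0)\le c$, then for every testing procedure the largest type I error over Gaussian i.i.d.\ samples from \eqref{eq:model} and the largest type II error under Assumptions~\ref{a:score} and \ref{a:size} add up to at least $1-\alpha$.
\end{theorem}

Dating requires one more step. Beyond index $\sqrt n$, a sample eigenfunction of index $J$ mixes about $J^2/n$ neighbouring population eigenfunctions. We therefore let the second fold choose a banded matrix that undoes the mixing. Put $w_J=\lceil LJ^2/n\rceil$ and
\[
\mathcal R_J=\{R\in\R^{J\times J}:\ \|R\|\le1,\ R_{aa'}=0\text{ whenever }|a-a'|\ge w_J\}.
\]
The candidates and their penalties are:
\begin{itemize}
\item the pair $(J_0,I)$, with $\pen=An^{-1/2}$;
\item all pairs $(J,R)$ such that $J$ is a power of two, $J_0<J\le\min(\hat r,n^{3/4})$ and $R\in\mathcal R_J$, with $\pen=A(Jw_J/n)^{1/2}$.
\end{itemize}
Let $\hat\delta_{J,R}$ be the average of $Y_{J,R}(X_i)$ over $i\in\cD_2$ with $i>n-n/K$, minus its average over $i\in\cD_2$ with $i\le n/K$. Select a candidate that maximizes $\|\hat\delta_{J,R}\|-\pen$. With the selected embedding, let $\hat l_3$ maximize $\|C_l\|$ over the third fold. This estimates the number of indices in $\cD_3$ that do not exceed $k^*$. Permuting the folds cyclically gives $\hat l_1$ and $\hat l_2$, and we set $\hat k=\hat l_1+\hat l_2+\hat l_3$.

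\begin{theorem}\label{thm:date}
(i) For suitable $L$ and $A$, under Assumptions~\ref{a:spec}--\ref{a:size},
\[
\PP\{|\hat k-k^*|\le C/\cI(N)\}\ge1-\alpha .
\]
In particular, $\PP(\hat k=k^*)\ge1-\alpha$ when $\cI(N)>C$.

(ii) If $\cI(N)\le c$, then every dating procedure $\tilde k$ satisfies
\[
\sup\PP\big[|\tilde k-k^*|\ge c\min\{n,1/\cI(N)\}\big]\ge1/3,
\]
where the supremum is over the eigenfunctions, score laws and dates allowed by Assumptions~\ref{a:score} and \ref{a:size}.
\end{theorem}

\begin{remark}
For $d\ge n$, the detection boundary is $\ep\asymp n^{-3/4+\beta/2}$ and the boundary for exact dating is $\ep\asymp n^{-(1-2\beta)/3}$. The case $\beta=0$ gives the table in the introduction. The detection boundary is below $n^{-1/2}$ for every $\beta<1/2$.
\end{remark}

\begin{remark}
The restriction to functions of $\Gamma$ when $d=\infty$ includes our procedures, methods based on sample principal components, and every nested kernel method in the sense of \citet{sang2025}. Moreover, the constants do not depend on $d$. So if the rank is only known to lie in $\{n,n+1,\dots,\infty\}$, the rates are minimax among all functions of the data.
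\end{remark}

\subsection{An information inequality}\label{sec:lower}

Let $g_0$ be the standard normal density. Fix a nonzero, even, smooth function $h$ with compact support such that
\[
\int hg_0=\int x^2hg_0=0,\qquad|h|,|h'|,|h''|\le1/4 .
\]
For $u\in[0,1]$, the density $g_u=(1+uh)g_0=(1-u)g_0+ug_1$ is symmetric with unit variance. Choose $K_0\ge4$ so that $F_j=g_0$ and $G_j=g_{\ep_j}$ satisfy Assumptions~\ref{a:score} and \ref{a:size}. For $\mathbf u\in[0,1]^n$, let $Q_{\mathbf u}$ be the law of $\Gamma$ when the $\xi_{ij}$ are independent with densities $g_{u_i\ep_j}$. Both lower bounds follow from the next result.

\begin{theorem}\label{thm:info}
Suppose that Assumption~\ref{a:spec} holds and $N\le n/\log n$. If $\mathbf u$ and $\mathbf u'$ differ in $m$ coordinates, then
\[
\TV(Q_{\mathbf u},Q_{\mathbf u'})\le C\{m\,\cI(N)\}^{1/2}+2/n .
\]
\end{theorem}

For the scores themselves, the corresponding bound has $\cI(d)$ in place of $\cI(N)$. When $d=\infty$, their laws are mutually singular as soon as $m\ge1$. The theorem says that the components beyond $N$, taken together, add no more than a constant multiple of the information in the first $N$ scores.

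\subsection{Comparison with the embedding of whole curves}

\begin{proposition}\label{prop:kernel}
Let $\delta$ be the difference between the mean embeddings of $X_n$ and $X_1$ for the kernel $\kappa(f,g)=\exp(-\gamma\|f-g\|^2)$. Under Assumptions~\ref{a:spec}--\ref{a:size}, $\|\delta\|\le\sqrt3\,K\gamma\tr(\Sigma)\,\ep$.
\end{proposition}

Suppose that $\gamma\tr(\Sigma)$ is bounded. Then the drift of the normalized kernel CUSUM process, which has order $\sqrt n\|\delta\|$, vanishes for $\ep=o(n^{-1/2})$. Also, the scale $\|\delta\|^{-2}$ exceeds $1/\cI(N)$ by a factor of order at least $N^{1-2\beta}$. The loss arises because this kernel discounts the $j$th score by $\lambda_j$, although a standardized score is no less informative for having a small eigenvalue.

\section{Sample-Level Implementation}\label{sec:impl}

Both procedures can be computed from $\Gamma$. The vectors $z(X_i)$ come from the eigen-decomposition of the Gram matrix of $\cD_1$. Inner products in $\mathfrak M$ are explicit, since
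\[
\int\cos(tx)\cos(ty)\,d\omega(t)=\tfrac12\{e^{-(x-y)^2/2}+e^{-(x+y)^2/2}\}.
\]
The test thus needs one eigen-decomposition and a permutation distribution. When $N\asymp N_0$, the proof of Theorem~\ref{thm:date} shows that the candidate $(J_0,I)$ alone dates the break at the optimal rate. For larger breaks, the selection of $R$ is a nonconvex problem, and we do not claim that it can be solved in polynomial time. The values of $L$ and $A$ supplied by the proofs are not meant as practical recommendations.

\section{Conclusion}\label{sec:concl}

A break that leaves the mean and covariance of functional data unchanged can be detected below the parametric rate, and it can be dated exactly while it is still shrinking. Both limits are governed by the number of scores that the sample can identify. For such breaks, embedding about $\sqrt n$ or more standardized scores gives a polynomial gain over embedding whole curves with a Gaussian kernel. Our theorems assume independent, centred, fully observed curves with independent symmetric scores. They leave open the sharp constants, the computational cost of the rotation step, and the lower bound for procedures that are not functions of $\Gamma$ when the rank is known to be infinite.

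\appendix
\section*{Supplementary Material}

Throughout, $n$ is sufficiently large, and the constants $c,C>0$ may change from line to line. Assumption~\ref{a:spec} gives, for $j<l\le d$,
\begin{equation}\label{eq:ratio}
K^{-1}\log(l/j)\le\log(\lambda_j/\lambda_l)\le\min\{2K\log(l/j),\ K(l-j)/j\}.
\end{equation}

\section{Proofs of the upper bounds}

\subsection{The estimated scores}

Let $m=|\cD_1|$ and $\bar J=\min(d,\lfloor n^{3/4}\rfloor)$.

\begin{lemma}\label{lem:cov}
There is a sequence $\eta_n\to0$, depending only on $K$, such that the event
\[
\Omega_n=\{-\eta_n(\Sigma+\lambda_{\bar J}I)\preceq\hat\Sigma-\Sigma\preceq\eta_n(\Sigma+\lambda_{\bar J}I)\}
\]
has probability at least $1-\eta_n$.
\end{lemma}

\begin{proof}
Let $y_i=(\Sigma+\lambda_{\bar J}I)^{-1/2}X_i$. Then $\E y_i\otimes y_i\preceq I$ and $\|y_i\|^2=\sum_j\xi_{ij}^2\lambda_j/(\lambda_j+\lambda_{\bar J})$. This sum has mean and variance at most $C\bar J$, so $\E\max_i\|y_i\|^2\le C\{\bar J+(m\bar J)^{1/2}\}\le Cn^{7/8}$. For fixed vectors and independent random signs $\sigma_i$, the inequality of \citet{rudelson1999} states that
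\[
\E\Big\|\sum_{i\le m}\sigma_iy_i\otimes y_i\Big\|\le C(\log m)^{1/2}\max_i\|y_i\|\,\Big\|\sum_{i\le m}y_i\otimes y_i\Big\|^{1/2}.
\]
By symmetrization and the Cauchy--Schwarz inequality, $e=\E\|m^{-1}\sum_i(y_i\otimes y_i-\E y_i\otimes y_i)\|$ satisfies $e\le Cn^{-1/16}(\log n)^{1/2}(1+e)^{1/2}$. Hence $e\to0$, and Markov's inequality completes the proof.
\end{proof}

On $\Omega_n$, the min-max principle gives $\mu_{\bar J}\ge(1-2\eta_n)\lambda_{\bar J}$ and $\mu_a\le\lambda_a+\eta_n(\lambda_a+\lambda_{\bar J})$. In particular $\bar J\le\hat r\le d$, so $J_0=\min\{d,\lfloor(n/L)^{1/2}\rfloor\}$. For $J\le\bar J$ we have $z(X_i)=B_J(\xi_{ij})_{j\le d}$, where
\[
B_J=\big(\mu_a^{-1/2}\lambda_j^{1/2}\langle v_a,\phi_j\rangle\big)_{a\le J,\,j\le d}.
\]
If $v=\sum_{a\le J}c_a\mu_a^{-1/2}v_a$ with $\sum c_a^2=1$, then $(1-\eta_n)\langle v,\Sigma v\rangle\le1+\eta_n\lambda_{\bar J}/\mu_{\bar J}$. Thus
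\begin{equation}\label{eq:B}
\|B_J\|\le1+o(1)\quad\text{on }\Omega_n,\text{ uniformly in }J\le\bar J .
\end{equation}

Fix $\zeta\in(0,1/100)$. Call a $J\times d$ matrix with rows $b_a$ \emph{aligned} if there are a set $\mathcal G\subset\{1,\dots,J\}$ with $|\mathcal G|\ge(1-17\zeta)J$ and an injection $k:\mathcal G\to\{1,\dots,J\}$ such that $|b_a-e_{k(a)}|^2\le7\zeta$ for all $a\in\mathcal G$. Here $e_k$ is the $k$th coordinate vector.

\begin{lemma}\label{lem:align}
Let $L$ be large in terms of $K,\zeta,\alpha$. For each $J\le\bar J$, with probability at least $1-\alpha$, the event $\Omega_n$ holds and $RB_J$ is aligned for some $R\in\mathcal R_J$. If $w_J=1$, then $R$ can be taken diagonal with entries $\pm1$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $K$ and $\zeta$. Rescale so that $\lambda_J=1$. The points $\lambda_1,\dots,\lambda_J$ are then $1/(KJ)$-separated, and $1\le\lambda_k\le\zeta^{-2K}$ for $\zeta J<k\le J$. Put $s=\lceil w_J/2\rceil\le J$ and $\theta=\zeta s/(4KJ)$. Then
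\begin{equation}\label{eq:theta}
c/J\le\theta\le\zeta,\qquad\theta\ge cLJ/n,\qquad\theta^2\ge cL/n .
\end{equation}
Let $\nu_k$ be the spectral measure of $\hat\Sigma$ at $\phi_k$, and let $\pi_k=\nu_k\{\mu:|\mu-\lambda_k|>\theta\}$. In Steps 1 and 2 we prove
\begin{equation}\label{eq:pi}
\sum_{\zeta J<k\le J}\E\pi_k\le CJ/\sqrt L .
\end{equation}

\emph{Step 1: the trace of the resolvent.} Let $\xi_j=(\xi_{ij})_{i\in\cD_1}$ and $S=m^{-1}\sum_j\lambda_j\xi_j\xi_j\T$. The nonzero eigenvalues of $S$ are those of $\hat\Sigma$. Put $S_k=S-m^{-1}\lambda_k\xi_k\xi_k\T$, $z_k=\lambda_k+\mathrm i\theta$, and
\[
q(z)=\tr\{S(z-S)^{-1}\}=\sum_a\frac{\mu_a}{z-\mu_a},\qquad q_k=\tr\{S_k(z_k-S_k)^{-1}\}.
\]
Let $M=\sum_a\min(\mu_a,1)$. Ky Fan's inequality gives $\sum_{a>J}\mu_a\le\sum_{j>J}\langle\phi_j,\hat\Sigma\phi_j\rangle$, so $\E M\le(K+1)J$.

The eigenvalues above $2\zeta^{-2K}$ contribute at most $2M$ to $|q(z_k)|$. The remaining part $\tilde q$ is the Cauchy transform of a positive measure of mass at most $CM$. On the line $\operatorname{Im}z=\theta$, its imaginary part has $L^1$ norm at most $CM$, and its real part is the Hilbert transform of the imaginary part, up to sign. The weak $(1,1)$ inequality for the Hilbert transform shows that $\{x:|\tilde q(x+\mathrm i\theta)|>u\}$ has Lebesgue measure at most $CM/u$.

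On the same line $|\tilde q'|\le|\operatorname{Im}\tilde q|/\theta\le|\tilde q|/\theta$. Hence $|\tilde q(x+\mathrm i\theta)|\ge|\tilde q(z_k)|/e$ for $|x-\lambda_k|\le\theta$. Each $x$ lies in at most $1+2KJ\theta\le CJ\theta$ of these intervals. It follows that at most $CJM/u$ indices $k\in(\zeta J,J]$ satisfy $|q(z_k)|>u$; this is trivial if $u\le4M$.

A rank-one perturbation changes the trace of a resolvent by at most $1/\operatorname{Im}z$ \citep{bai2010}. So $|q(z_k)-q_k|\le|z_k|/\theta\le CJ$. For large $L$, the events $E_k=\{|q_k|\le\sqrt LJ\}$ therefore satisfy $\sum_{\zeta J<k\le J}\PP(E_k^c)\le CJ/\sqrt L$.

\emph{Step 2: concentration of $\nu_k$.} Let $W=z_k(z_k-S_k)^{-1}$ and $s_k=m^{-1}\xi_k\T W\xi_k$. The Schur complement formula gives
\[
\int\frac{d\nu_k(\mu)}{z_k-\mu}=\frac1{z_k-\lambda_ks_k}.
\]
The vector $\xi_k$ is independent of $S_k$. Given $S_k$, the variable $s_k$ has mean $1+q_k/m$ and variance at most $C\|W\|_F^2/m^2$. Separating the eigenvalues of $S_k$ below and above $1/2$, we find on $E_k$ that
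\[
\|W\|_F^2\le C(m+|\operatorname{Im}q_k|/\theta)\le C(m+\sqrt LJ/\theta)\le Cm .
\]
By \eqref{eq:theta}, $\E(|s_k-1|^2;E_k)\le C(1/n+LJ^2/n^2)\le C\theta^2/L$. With $x=\mathrm i\lambda_k(s_k-1)/\theta$,
\[
\pi_k\le2\int\frac{(\mu-\lambda_k)^2}{(\mu-\lambda_k)^2+\theta^2}\,d\nu_k(\mu)=2\operatorname{Re}\Big(1-\frac1{1+x}\Big).
\]
Since also $\pi_k\le1$, this gives $\pi_k\le4|x|$, and \eqref{eq:pi} follows.

\emph{Step 3: counting eigenvalues.} By \eqref{eq:pi} and Lemma~\ref{lem:cov}, with probability at least $1-\alpha$ the event $\Omega_n$ holds and at most $\zeta J$ indices in $(\zeta J,J]$ have $\pi_k>\zeta$. We work on this event.

Partition $\{1,\dots,J\}$ into at most $2J/s$ blocks of at most $s$ consecutive indices. The \emph{window} of a block $P$ is the interval spanned by $\{\lambda_k:k\in P\}$, enlarged by $1/(4KJ)$ at each end. The windows are disjoint. Let $I_P$ be the set of $a$ for which $\mu_a$ lies in the window of $P$. It consists of consecutive integers.

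Call $k$ \emph{good} if $k>\zeta J$, $\pi_k\le\zeta$ and $[\lambda_k-\theta,\lambda_k+\theta]$ lies in the window of its block. The $p$th eigenvalue from one end of a block is at distance at least $p/(4KJ)$ from that end of the window. So the last condition fails for at most $2\zeta s$ indices per block, and at least $(1-6\zeta)J$ indices are good. If $P$ has $n_P$ good indices, Bessel's inequality gives $|I_P|\ge(1-\zeta)n_P$.

For $(1+\zeta)J<a\le d$, we have $1-\lambda_a\ge\max\{1-(1+\zeta)^{-1/K},1/(2KJ)\}$. Thus $\lambda_a$ lies below all the windows by a margin $c>0$. Since $\mu_a\le\lambda_a+2\eta_n$, every $I_P$ is contained in $[1,(1+\zeta)J]$. Consequently
\[
\sum_P\{|I_P|-(1-\zeta)n_P\}\le8\zeta J,
\]
and every summand is nonnegative.

Discard the blocks with $|I_P|\ge2s$. Each contributes at least $s\ge n_P$ to this sum, so at most $8\zeta J$ good indices are lost. In each remaining block, match $\min(n_P,|I_P|)$ good indices $k(a)$ to distinct $a\in I_P$. This gives at least $(1-15\zeta)J$ pairs. Finally, discard the blocks with $I_P\not\subset[1,J]$. Because $2s-2\le LJ^2/n\le\zeta J$, this loses at most $\zeta J+2s-2\le2\zeta J$ pairs. Let $\mathcal G$ be the set of $a$ that are still matched.

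\emph{Step 4: the matrix $R$.} For $a\in\mathcal G\cap I_P$ and $a'\in I_P$, set $R_{aa'}=\langle v_{a'},\phi_{k(a)}\rangle$. Set all other entries to zero. Then $R$ is block diagonal, and its blocks have norm at most one and order at most $2s-1\le w_J$. So $R\in\mathcal R_J$. For $a\in\mathcal G$ and $k=k(a)$, the row $b_a$ of $RB_J$ satisfies
\[
b_{ak}=\sum_{a'\in I_P}\langle v_{a'},\phi_k\rangle^2(\lambda_k/\mu_{a'})^{1/2}\ge(1-\zeta)(1+\theta)^{-1/2}\ge1-2\zeta .
\]
Also $|b_a|\le1+\zeta$ by \eqref{eq:B}. Hence $|b_a-e_k|^2\le7\zeta$. If $w_J=1$, then $R$ is diagonal, and replacing its entries by their signs, with zeros replaced by one, preserves both bounds.
\end{proof}

\subsection{Signal and noise of the embedding}

\begin{lemma}\label{lem:signal}
Let $B$ be a fixed $J\times d$ matrix with rows $b_a$ and $\|B\|\le2$, where $J\le d$ is finite. Let $Y(t)=J^{-1/2}\sum_a\cos(tb_a\cdot\xi)$, where $\xi$ is the score vector of one curve.

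(i) Both before and after the break, $\E\|Y-\E Y\|^2\le C$.

(ii) If $B$ is aligned and $\zeta$ is small in terms of $K$, the jump $\delta$ of $\E Y$ at the break satisfies $\|\delta\|\ge\cI(J)^{1/2}/(2K)$.
\end{lemma}

\begin{proof}
(i) Fix $t$, and let $f(\xi)=\sum_a\cos(tb_a\cdot\xi)$ and $c_l=\sum_ab_{al}^2$. Then $|\nabla f|^2\le4t^2J$, $|\partial_l^2f|\le t^2c_l$ and $\sum_lc_l^2\le16J$. Let $\xi^l$ be $\xi$ with its $l$th coordinate set to zero. Taylor's formula gives
\[
|f(\xi)-f(\xi^l)|\le|\xi_l||\partial_lf(\xi^l)|+t^2c_l\xi_l^2/2,\qquad|\partial_lf(\xi^l)|\le|\partial_lf(\xi)|+t^2c_l|\xi_l| .
\]
Since $\xi_l$ and $\xi^l$ are independent, the Efron--Stein inequality yields
\[
\operatorname{Var}f\le\sum_l\E\{f(\xi)-f(\xi^l)\}^2\le C(t^2+t^4)J .
\]
Divide by $J$ and integrate over $t$.

(ii) Assumption~\ref{a:size} gives $|D_l(t)|\le K\ep_lt^2/2$ and $|D_l'(t)|\le K\ep_l|t|$. Telescoping the products of characteristic functions, we obtain
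\[
J^{1/2}\delta(t)=\sum_a\sum_lD_l(tb_{al})\chi_{al}(t),\qquad|\chi_{al}|\le1,\qquad|1-\chi_{al}(t)|\le\frac{t^2}2\sum_{l'\ne l}b_{al'}^2 .
\]
For $a\in\mathcal G$, the term with $l=k(a)$ differs from $D_l(t)$ by at most $C\sqrt\zeta\,\ep_l(t^2+t^4)$. Note that $\sum_{l\le J}\ep_l\le2J\ep_J$.

For the other terms, let $\tilde c_l$ be the sum of the corresponding $b_{al}^2$ over $a$. Then $\tilde c_l\le4$ and $\sum_l\tilde c_l\le7\zeta J+4\cdot17\zeta J$. Therefore
\[
\sum_l\ep_l\tilde c_l\le4\ep\int_0^{19\zeta J}x^{-\beta}dx\le C\sqrt\zeta\,J\ep_J .
\]
In the same way, the sum of $\ep_l$ over the unmatched $l\le J$ is at most $C\sqrt\zeta\,J\ep_J$. Altogether, $\|J^{1/2}\delta-\sum_{l\le J}D_l\|\le C\sqrt\zeta\,J\ep_J$, where $C$ depends only on $K$. The claim follows from Assumption~\ref{a:size} and $J\ep_J^2=\cI(J)$.
\end{proof}

We fix such a $\zeta$ from now on. The next lemma is a standard CUSUM bound.

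\begin{lemma}\label{lem:cusum}
Let $Y_1,\dots,Y_m$ be independent elements of a Hilbert space with $\E\|Y_i-\E Y_i\|^2\le\sigma^2$. Suppose that their mean is constant except for a jump $\delta$ after $l^*\in[\tau m,(1-\tau)m]$.

(i) A maximizer $\hat l$ of $\|C_l\|$ satisfies $\PP(|\hat l-l^*|\ge r)\le C_\tau\sigma^2/(r\|\delta\|^2)$ for all $r>0$.

(ii) The permutation test rejects with probability at least $1-\alpha/2$ if $m$ and $m\|\delta\|^2/\sigma^2$ exceed a constant depending on $\tau$ and $\alpha$.
\end{lemma}

\begin{proof}
Write $C_l=-a_l\delta+W_l$, where $W_l$ is centred and $a_l=\min(l,l^*)\{m-\max(l,l^*)\}/m$. Then $a_{l^*}\ge\tau m/2$ and $a_{l^*}-a_l\ge\tau|l-l^*|$.

(i) We may assume $r\le m$. By the H\'ajek--R\'enyi inequality, outside an event of the stated probability we have $\max_l\|W_l\|\le a_{l^*}\|\delta\|/6$, and $\|W_{l^*}-W_l\|\le\tau|l-l^*|\|\delta\|/3$ whenever $|l-l^*|\ge r$. For such $l$,
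\[
\|C_{l^*}\|^2-\|C_l\|^2=\langle C_{l^*}-C_l,C_{l^*}+C_l\rangle\ge\tfrac29(a_{l^*}-a_l)(a_{l^*}+a_l)\|\delta\|^2>0 .
\]

(ii) Let $V=\sum_i\|Y_i-\bar Y\|^2$. Under a uniform random permutation, $C_l/(m-l)$ is a martingale and $\E\|C_l\|^2\le V$. Doob's inequality for $l\le m/2$, together with time reversal, bounds the permutation mean of the statistic by $CV$. So the $p$-value is at most $CV/\|C_{l^*}\|^2$. Now $\E V\le m(\sigma^2+\|\delta\|^2)$, and $\|C_{l^*}\|\ge\tau m\|\delta\|/4$ except with probability $C_\tau\sigma^2/(m\|\delta\|^2)$. Markov's inequality for $V$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}(i)}

Condition on $\cD_1$. Under an i.i.d.\ null, the embedded curves in $\cD_3$ are exchangeable, which gives the level. Under the alternative, apply Lemma~\ref{lem:align} with $\alpha/2$ and $J=\min\{d,\lfloor(n/L)^{1/2}\rfloor\}$, for which $w_J=1$. The cosine is even, so the signs in $R$ do not affect the embedding. Lemma~\ref{lem:signal} gives $\sigma^2\le C$ and $\|\delta\|^2\ge c\cI(N_0)$. Now apply Lemma~\ref{lem:cusum}(ii) with $\tau=1/(2K)$. \qed

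\subsection{Proof of Theorem~\ref{thm:date}(i)}

It suffices to bound the error of $\hat l_3$ with failure probability $\alpha/3$. Condition on $\cD_1$, assume $\Omega_n$, and let $\delta_{J,R}$ be the conditional mean of $\hat\delta_{J,R}$.

For a candidate $J>J_0$, put $Z_J=\sup_{R\in\mathcal R_J}\|\hat\delta_{J,R}-\delta_{J,R}\|$. Row $a$ of $R$ ranges over a subset of the unit ball in at most $2w_J$ fixed coordinates, and each coordinate of $z(X_i)$ has second moment at most 4. Apply symmetrization and the contraction principle \citep[Theorem 4.12]{ledoux1991} to the $|t|$-Lipschitz function $\cos(t\,\cdot)-1$. For each $a$ and $t$, the supremum over that ball of the centred empirical contrast has second moment at most $Ct^2w_J/n$. Integrating over $t$ and summing over rows gives $\E Z_J\le C(Jw_J/n)^{1/2}$.

Changing one curve changes $Z_J$ by at most $C\sqrt J/n$, so $\operatorname{Var}Z_J\le CJ/n$. For large $A$, Chebyshev's inequality gives $\PP(Z_J>\pen)\le C/(A^2w_J)$. These values of $J$ are powers of two that exceed $(n/L)^{1/2}$, so $\sum_J1/w_J\le4/3$. Also $\E\|\hat\delta_{J_0,I}-\delta_{J_0,I}\|^2\le C/n$ by Lemma~\ref{lem:signal}(i).

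Thus, with probability at least $1-C/A^2$, every candidate satisfies $\|\hat\delta_{J,R}-\delta_{J,R}\|\le\pen$. On this event the jump $\delta^*$ of the selected embedding satisfies
\begin{equation}\label{eq:oracle}
\|\delta^*\|\ge\max_{(J,R)}\{\|\delta_{J,R}\|-2\pen\}.
\end{equation}

Let $N_1=(n\ep)^{1/(1+\beta)}$ and $c_1=1/(8KA\sqrt{2L})$. For a candidate with $J_0<J\le c_1N_1$, we have $w_J\le2LJ^2/n$ and $J^{1+\beta}\le c_1n\ep$. Hence
\[
2\pen\le2A\sqrt{2L}\,J^{3/2}/n\le\cI(J)^{1/2}/(4K).
\]
Let $J_*$ be the largest candidate $J$ in this range, or $J_0$ if there is none. On $\Omega_n$ it takes a deterministic value, and $J_*\ge c\min(N,n^{3/4})$. Apply Lemmas~\ref{lem:align} and \ref{lem:signal} at $J_*$. By \eqref{eq:oracle}, with probability at least $1-\alpha/6$ for suitable $L$ and $A$,
\[
\|\delta^*\|\ge\cI(J_*)^{1/2}/(4K)-2An^{-1/2}.
\]
If $n\cI(J_*)\ge(16KA)^2$, then $\|\delta^*\|^2\ge c\cI(J_*)$. The third fold is independent of the selection. Lemma~\ref{lem:cusum}(i) therefore bounds the error of $\hat l_3$ by $C/\cI(J_*)$, with total failure probability at most $\alpha/3$. If $n\cI(J_*)<(16KA)^2$, the same bound is trivial, because the error is at most $n$.

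When $N\le n^{3/4}$, we have $\cI(J_*)\ge c\cI(N)$ and the proof is complete. To treat the other case, note that
\begin{equation}\label{eq:cube}
\cI(x)\ge x^3/n^2\qquad\text{for }0<x\le N_1 .
\end{equation}
If $N>n^{3/4}$, then $N_1\ge n^{3/4}/2$, so $\cI(J_*)\ge cn^{1/4}$. The error bound is then less than one, and the error is zero. \qed

\section{Proofs of the lower bounds}

In this section $\xi_j=(\xi_{1j},\dots,\xi_{nj})\T$, so that $\Gamma=\sum_j\lambda_j\xi_j\xi_j\T$. The function $\psi_u=-g_u'/g_u$ is odd and satisfies
\begin{equation}\label{eq:psi}
|\psi_u(x)-x|\le u/3,\qquad\psi_u'\ge1/2 .
\end{equation}
For a density $p$ and a vector field $U$, write $\Psi=-\nabla\log p$ and $\nabla_p^*U=U\cdot\Psi-\operatorname{div}U$. Let $L_0^2(p)$ be the space of centred square-integrable functions.

\subsection{An exchange lemma}

The following lemma replaces a function of one column $\xi_j$ by a function of another column plus a doubly centred function of both. The conditional expectation given $\Gamma$ is unchanged.

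\begin{lemma}\label{lem:exchange}
Let $x\sim p$ and $y\sim\tilde p$ be independent vectors in $\R^n$. Suppose that $p$ and $\tilde p$ are products of densities $g_u$ with $u\le\varrho\le1$, and let $0<\rho\le1$. There are linear maps $\mathcal A:L_0^2(p)\to L_0^2(\tilde p)$ and $\mathcal E:L_0^2(p)\to L_0^2(p)\otimes L_0^2(\tilde p)$ such that
\[
\|\mathcal A\|^2\le C,\qquad\|\mathcal E\|^2\le C\{1+n\varrho^2+n(1-\rho)^2\},
\]
and, for every $f\in L_0^2(p)$,
\begin{equation}\label{eq:exchange}
\E\{f(x)-\mathcal Af(y)-\mathcal Ef(x,y)\mid\rho xx\T+yy\T\}=0 .
\end{equation}
If $p=\prod_ig_{u_i}$ and $f(x)=\sum_ic_ih(x_i)/\{1+u_ih(x_i)\}$, then $\mathcal Af=0$.
\end{lemma}

\begin{proof}
First let $f=\nabla_p^*U$ with $U=\nabla\Phi$, where $\Phi$ is smooth and its derivatives of every positive order are bounded. Bochner's identity and \eqref{eq:psi} give
\begin{equation}\label{eq:bochner}
\E f^2=\E\|\nabla U\|_F^2+\E\,U\T(\nabla\Psi)U\ge\E\|\nabla U\|_F^2+\tfrac12\E|U|^2 .
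\end{equation}
So $f$ determines $U$, and does so linearly. Such $f$ are dense in $L_0^2(p)$, since $\nabla_p^*\nabla$ is essentially self-adjoint on $C_c^\infty(\R^n)$ and its kernel consists of the constants \citep[Section 3.2]{bakry2014}. It suffices to construct the maps on this subspace and to extend them by continuity.

The derivation $\rho x\cdot\nabla_y-y\cdot\nabla_x$ annihilates $\rho xx\T+yy\T$. Apply it to a smooth compactly supported function $T$ of this matrix, multiply by $U(x)\cdot y$, and integrate by parts. The result is
\[
\E\Big[T\Big\{\rho(x\cdot\tilde\Psi)(U\cdot y)-\rho\,x\cdot U-(y\cdot\Psi)(U\cdot y)+y\T(\nabla U)y\Big\}\Big]=0,
\]
where $U$ and $\Psi$ are evaluated at $x$, and $\tilde\Psi=-\nabla\log\tilde p$ at $y$. Since $\tr(U\Psi\T-\nabla U)=f$, the expression in braces equals $\Theta-f$, where
\[
\Theta(x,y)=\rho\langle Ux\T,\,y\tilde\Psi\T-I\rangle-\langle U\Psi\T-\nabla U,\,yy\T-I\rangle
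\]
and the brackets denote the Frobenius inner product. The function $\Theta$ is centred in $y$. Also $\E(U\Psi\T-\nabla U)=0$. We define $\mathcal Af$ as the mean of $\Theta$ over $x$, that is,
\[
\mathcal Af(y)=\rho\langle\E(Ux\T),\,y\tilde\Psi\T-I\rangle,\qquad\mathcal Ef=\Theta-\mathcal Af .
\]
Then \eqref{eq:exchange} holds, $\mathcal Ef$ is centred in each argument, and $\E(\mathcal Ef)^2\le\E\Theta^2$.

To bound the norms, put $r=\Psi-x$ and $\tilde r=\tilde\Psi-y$. Their coordinates are bounded by $\varrho$. The entries of $yy\T-I$ and of $y\tilde r\T$ are centred. Within each matrix, entries with different unordered index pairs are uncorrelated. So for any fixed matrix $M$,
\[
\E\langle M,yy\T-I\rangle^2\le C\|M\|_F^2,\qquad\E\langle M,y\tilde r\T\rangle^2\le C\varrho^2\|M\|_F^2 .
\]
Bessel's inequality gives $\|\E(Ux\T)\|_F^2\le\E|U|^2$, and hence $\|\mathcal A\|^2\le C$. Next,
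\[
\Theta=\langle(\rho-1)Ux\T-Ur\T+\nabla U,\,yy\T-I\rangle+\rho\langle Ux\T,y\tilde r\T\rangle .
\]
With $V=\E|U|^2|x|^2$, it follows that
\[
\E\Theta^2\le C\big[\{(1-\rho)^2+\varrho^2\}V+n\varrho^2\E|U|^2+\E\|\nabla U\|_F^2\big].
\]
Since $x\cdot\Psi\ge|x|^2/2$, integration by parts gives
\[
V/2\le n\E|U|^2+2\E\,U\T(\nabla U)x\le n\E|U|^2+V/4+4\E\|\nabla U\|_F^2 .
\]
Together with \eqref{eq:bochner}, this proves the bound on $\mathcal E$.

For the last assertion, take $U_i(x)=-c_i\,g_{u_i}(x_i)^{-1}\int_{-\infty}^{x_i}hg_0$. This is a smooth compactly supported function of $x_i$, and $\nabla_p^*U=f$. By independence, $\E(U_ix_{i'})=0$ for $i\ne i'$. By integration by parts, $\E(U_ix_i)=(c_i/2)\int x^2hg_0=0$. So $\mathcal Af=0$.
\end{proof}

\subsection{Removing the far tail}

\begin{lemma}\label{lem:tail}
There is $C_1\ge2$, depending only on $K$, with the following property. Let $d'=\min(d,\lceil n^{C_1}\rceil)$ and $\Gamma'=\sum_{j\le d'}\lambda_j\xi_j\xi_j\T$. For every $\mathbf u$, the laws of $\Gamma$ and $\Gamma'$ are within $1/n$ in total variation.
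\end{lemma}

\begin{proof}
We may assume $d>d'\ge2n$ and $\lambda_1=1$. Let $\Xi=(\xi_1,\dots,\xi_{2n})$, let $p$ be its density, and put $\Gamma_0=\sum_{j\le2n}\lambda_j\xi_j\xi_j\T$.

We first show that $\E\|\Gamma_0^{-1}\|^4\le n^C$. We have $\|\Gamma_0^{-1}\|\le\lambda_{2n}^{-1}\sum_i\Delta_i^{-2}$, where $\Delta_i$ is the distance from row $i$ of $\Xi$ to the span of the other rows. Condition on those rows, and choose a $9\times2n$ matrix $O$ with orthonormal rows that are orthogonal to them. By the Cauchy--Binet formula, some $9\times9$ minor of $O$ has square at least $(2n)^{-9}$. The entries of row $i$ are independent with densities at most one. So the image of that row under $O$ has density at most $(2n)^{9/2}$ on $\R^9$, and its norm is at most $\Delta_i$. Hence $\E\Delta_i^{-8}\le Cn^{9/2}$. Finally, $\lambda_{2n}\ge(2n)^{-2K}$ by \eqref{eq:ratio}.

Fix a symmetric matrix $M$, and for $b>0$ consider the vector field $U_b(\Xi)=\frac12M(\Gamma_0+bI)^{-1}\Xi$. The derivative of $\Gamma_0$ along $U_b$ is the symmetric part of $M(\Gamma_0+bI)^{-1}\Gamma_0$. It converges boundedly to $M$ as $b\downarrow0$. Direct differentiation gives
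\[
|\nabla_p^*U_b|\le Cn^2\|M\|_F(1+\|\Xi\|_F)^2(1+\|\Gamma_0^{-1}\|)^2 .
\]
For a smooth compactly supported $T$ with $|T|\le1$, integration by parts now yields
\[
\Big|\frac d{ds}\E T(\Gamma_0+sM)\Big|=\lim_{b\downarrow0}\big|\E\{T(\Gamma_0+sM)\nabla_p^*U_b\}\big|\le n^C\|M\|_F .
\]
So the laws of $\Gamma_0$ and $\Gamma_0+M$ are within $n^C\|M\|_F$.

Let $t_j=\sum_{l>j}\lambda_l$. Conditioning on the columns beyond $2n$, we bound the distance in the lemma by $n^C\E\|\Gamma-\Gamma'\|_F\le n^{C+1}t_{d'}$. Assumption~\ref{a:spec} gives $t_j\le Kj(t_{j-1}-t_j)$, so $t_j\le t_{j-1}e^{-1/\{(K+1)j\}}$. Thus $t_j\le(K+1)j^{-1/(K+1)}$, and it remains to take $C_1$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:info}}

By Lemma~\ref{lem:tail}, it suffices to compare the laws of $\Gamma'$. Along the path $\mathbf u(s)=\mathbf u+s(\mathbf u'-\mathbf u)$, $0\le s\le1$, the derivative of the log-density of $(\xi_j)_{j\le d'}$ is $S=\sum_{j\le d'}S_j(\xi_j)$, where
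\[
S_j(\xi_j)=\ep_j\sum_i\frac{(u_i'-u_i)h(\xi_{ij})}{1+u_i(s)\ep_jh(\xi_{ij})},\qquad\E S_j=0,\qquad\E S_j^2\le m\ep_j^2 .
\]
For bounded measurable $T$ we have $\frac d{ds}\E T(\Gamma')=\E\{T(\Gamma')S\}$. So it is enough to show, for each $s$, that
\begin{equation}\label{eq:fisher}
\E\{\E(S\mid\Gamma')^2\}\le Cm\,\cI(N).
\end{equation}
We replace $S$ by a variable that has the same conditional expectation and a small second moment. The terms with $j\le N$ are left unchanged. They contribute at most $m\sum_{j\le N}\ep_j^2\le Cm\cI(N)$.

Now let $N<j\le d'$. Such $j$ exist only if $N<d$, and then $N\ge\sqrt n$ and $n\ep\le N^{1+\beta}$. Put
\[
q=N^2/n\ge1,\qquad w_1=\lceil jN/n\rceil,\qquad w_2=\min\{\lceil w_1(j/N)^{1/2}\rceil,\lfloor j/4\rfloor\}.
\]
Since $jN/n\ge1$ and $N\le n/\log n$, we have $w_1\le2jN/n$ and $w_1\le w_2\le j/4$. Let $k$ range over the $w_1$ indices just below $j$, and let $l$ range over the $w_2$ indices just below those. Thus $j/2\le l<k<j$.

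Apply Lemma~\ref{lem:exchange} to $(x,y)=(\xi_j,\xi_k)$ with $\rho=\lambda_j/\lambda_k$, and to $(x,y)=(\xi_k,\xi_l)$ with $\rho=\lambda_k/\lambda_l$. Denote the resulting maps by subscripts. For all these columns we can take $\varrho\le2\ep N^{-\beta}\le2N/n$, so that $n\varrho^2\le4q$. By \eqref{eq:ratio}, $1-\rho\le Cw_1/j$ in the first case and $1-\rho\le Cw_2/j$ in the second. Hence
\begin{equation}\label{eq:norms}
\|\mathcal E_{jk}\|^2\le Cq,\qquad\|\mathcal A_{kl}\|^2\le C,\qquad\|\mathcal E_{kl}\|^2\le Cq(w_2/w_1)^2 .
\end{equation}

The matrix $\Gamma'$ is a function of $\lambda_j\xi_j\xi_j\T+\lambda_k\xi_k\xi_k\T$ and the other columns. Also $\mathcal A_{jk}S_j=0$. By \eqref{eq:exchange}, we may therefore replace $S_j$ by $f_{jk}(\xi_j,\xi_k)$, where $f_{jk}=\mathcal E_{jk}S_j$. Next, hold $\xi_j$ fixed and apply \eqref{eq:exchange} to $f_{jk}(\xi_j,\cdot)$ and the pair $(\xi_k,\xi_l)$. Averaging over $k$ and $l$, we may replace $S_j$ by
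\[
\sum_lP_{jl}(\xi_j,\xi_l)+\sum_{k,l}P_{jkl}(\xi_j,\xi_k,\xi_l),
\]
where
\[
P_{jl}=\frac1{w_1w_2}\sum_k(I\otimes\mathcal A_{kl})f_{jk},\qquad P_{jkl}=\frac1{w_1w_2}(I\otimes\mathcal E_{kl})f_{jk}.
\]

Each of these functions is centred in every argument. Since $l<k<j$, different terms depend on different sets of columns, even when $j$ varies. So they are orthogonal to one another and to the $S_j$ with $j\le N$. By \eqref{eq:norms},
\[
\sum_l\E P_{jl}^2+\sum_{k,l}\E P_{jkl}^2\le Cm\ep_j^2\Big(\frac q{w_2}+\frac{q^2w_2}{w_1^3}\Big)\le Cm\ep_j^2\Big\{\Big(\frac Nj\Big)^{3/2}+\frac qj\Big\}.
\]
The last step uses $q/w_1\le N/j$, $w_2/w_1\le2(j/N)^{1/2}$ and the definition of $w_2$. The sum over $N<j\le d'$ is at most $Cm\ep^2N^{-2\beta}(N+q\log n)$. Since $q\log n\le N$, this is at most $Cm\cI(N)$, which proves \eqref{eq:fisher}. \qed

\subsection{Proofs of Theorems~\ref{thm:test}(ii) and \ref{thm:date}(ii)}

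If $d<\infty$, draw $(\phi_j)$ as a uniformly distributed orthonormal basis of a fixed $d$-dimensional subspace. Two $n\times d$ matrices with the same Gram matrix differ by right multiplication by an orthogonal matrix. So the conditional law of the data given the scores depends only on $\Gamma$. Under this prior, every procedure is equivalent to a randomized function of $\Gamma$. For $d=\infty$, this holds by definition. Let $\mathbf u^k$ have entries $u_i=\mathbf 1(i>k)$, and let $k_1=\lfloor n/2\rfloor$.

For testing, suppose $n\cI(N_0)\le c\le1$. If $d\le\sqrt n$, then $N=N_0$. Otherwise $n\ep\le n^{1/4+\beta/2}$, so $N\le2N_0$. Theorem~\ref{thm:info} gives
\[
\TV(Q_{\mathbf 0},Q_{\mathbf u^{k_1}})\le C\sqrt c+2/n\le\alpha
\]
for small $c$. The two error probabilities therefore add up to at least $1-\alpha$.

For dating, $\cI(N)\le1$ implies $N\le2n^{2/3}$. Indeed, otherwise $N_1\ge N/2$, and \eqref{eq:cube} would give $\cI(N)\ge\cI(N/2)>1$. So Theorem~\ref{thm:info} applies. Choose a small $c_2\le1/8$, suppose $\cI(N)\le c_2/4$, and put $m=\lfloor c_2\min\{n,1/\cI(N)\}\rfloor\ge1$. The dates $k_1$ and $k_1+m$ are both allowed by Assumption~\ref{a:score}, and
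\[
\TV(Q_{\mathbf u^{k_1}},Q_{\mathbf u^{k_1+m}})\le C\sqrt{c_2}+2/n\le1/3 .
\]
Under one of these two dates, any procedure errs by at least $m/2$ with probability at least $1/3$. The claim follows with $c=c_2/4$. \qed

\subsection{Proof of Proposition~\ref{prop:kernel}}

For a unit vector $\phi$, the curve $s\mapsto\kappa(x+s\phi,\cdot)$ in the reproducing kernel Hilbert space has second derivative of norm $\sqrt{12}\,\gamma$. Hence
\[
\big\|\tfrac12\{\kappa(x+s\phi,\cdot)+\kappa(x-s\phi,\cdot)\}-\kappa(x,\cdot)\big\|\le\sqrt3\,\gamma s^2 .
\]
By symmetry, replacing $F_j$ by $G_j$ in the $j$th score moves the mean embedding by at most $\sqrt3\,\gamma\lambda_j\int x^2\,d|G_j-F_j|\le\sqrt3\,\gamma\lambda_jK\ep$. Sum over $j$. When $d=\infty$, pass to the limit using the boundedness and continuity of $x\mapsto\kappa(x,\cdot)$. \qed

\end{document}
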